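# A SHORT PROOF OF ZEMEL'S THEOREM ON LIFTED FACETS OF THE KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a knapsack inequality in $n$ binary variables and a minimal cover of size $s$, Zemel showed that the facet obtained by lifting the cover inequality in a prescribed sequence can be computed in $O(ns)$ arithmetic operations. He obtained the same bound for deciding whether a lifting with integer coefficients is valid, and whether it is a facet. We give a short, self-contained proof of all three statements. Both decisions are read from the final table of a single dynamic program, and the facet test is justified by one exchange argument.

---

Lifted cover inequalities go back to Balas [B], Hammer, Johnson and Peled [HJP], Padberg [P] and Wolsey [W]. Zemel [Z1, Z2] proved that, for a given minimal cover, sequentially lifted facets are easy to compute, and liftings with integer coefficients are easy to test. Nearby problems are hard. Testing validity is co-NP-complete when fractional lifting coefficients are allowed (Hartvigsen and Zemel [HZ]), and recognizing arbitrary knapsack facets is $D^P$-complete (Chen and Zhu [CZ]). The subject is surveyed in [H+].

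The substantial part of Zemel's theorem is the recognition of facets. The proof in [Z1] draws on the theory of Balas and Zemel [BZ] for four things: bounds confining each coefficient to a unit interval, a description of lifted facets as vertices of an auxiliary polyhedron, a theorem on the optimal solutions of the lifting problems, and the fact that every integer lifted facet comes from some lifting sequence. It then eliminates the variables whose coefficients are forced, shows that the unknown sequence can be rearranged into a standard one, and lifts along that sequence for comparison.

In this note we dispense with all of these steps. We state a facet test that takes one table lookup per variable, and prove it from the definition of a facet. No earlier result on the knapsack polytope is assumed.

Several ingredients are old. The dynamic program is the standard one indexed by value, and its use for computing a facet is Zemel's. Trading an item outside the cover for items inside it is the idea behind the coefficient bounds of [B, BZ]; compare also [Z1, Theorem 5]. The fact that integer lifted facets are characterized by a maximality condition follows from [BZ]; see [HR, Section 2.1] for a recent formulation. Our contribution is the single-table test, Theorem 2(b), and its direct proof, neither of which we know to appear elsewhere. Our detailed comparison is with the text of [Z1], since we know [Z2] and [HZ] only from abstracts and later accounts.

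Section II states the theorem and Section III states the test. The algorithms are in Section IV, the proof of the test is in Section V, and Section VI concludes.

## II. Preliminaries

Let $N=\{1,\dots,n\}$, and let $a_0,a_1,\dots,a_n$ be positive integers. As in [Z1], we assume $a_j\le a_0$ for all $j\in N$, so that the knapsack polytope

$$P=\operatorname{conv}\Big\{x\in\{0,1\}^N:\ \sum_{j\in N}a_jx_j\le a_0\Big\}$$

has dimension $n$. The *weight* of a set $U\subseteq N$ is $a(U)=\sum_{j\in U}a_j$, and $U$ is *feasible* if $a(U)\le a_0$. We write $U+j$ and $U-j$ for adding and deleting an element, $\chi(U)$ for the incidence vector of $U$, and $e_j$ for the $j$-th unit vector.

Fix a *minimal cover* $S$, that is, an infeasible set whose proper subsets are all feasible. Its size $s$ is at least 2, because singletons are feasible. A *lifting* is an inequality

$$\sum_{j\in N}\beta_jx_j\le s-1,\qquad\text{where }\beta_j=1\text{ for } j\in S. \tag{1}$$

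The *value* of $U$ is $\beta(U)=\sum_{j\in U}\beta_j$. The lifting is *valid* if every feasible set has value at most $s-1$. It is a *facet* if, in addition, it holds with equality at $n$ affinely independent points of $P$.

Padberg's *sequential lifting* [P] assigns the coefficients in the order given by a sequence $\pi$ of $N-S$. If $V$ consists of $S$ and the predecessors of $j$ in $\pi$, it sets

$$\beta_j=s-1-z_j,\qquad z_j=\max\{\beta(U):\ U\subseteq V,\ a(U)+a_j\le a_0\}. \tag{2}$$

With $S$ given, the three tasks of [Z1] are as follows.

- **P1:** Compute the facet that sequential lifting produces from a given sequence $\pi$.
- **P2:** Decide whether a given lifting is a facet.
- **P3:** Decide whether a given lifting is valid.

As in [Z1], arithmetic operations and comparisons have unit cost.

**Theorem 1** (Zemel)**:**

(i) *P1 can be solved in time $O(ns)$.*

(ii) *For liftings with integer coefficients, P2 and P3 can be solved in time $O(ns)$.*

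The integers in (ii) may have any sign and size.

## III. Properties of Integer Liftings

For $V\subseteq N$ and a number $z$, define

$$A_V(z)=\min\{a(U):\ U\subseteq V,\ \beta(U)\ge z\},$$

where the minimum of the empty set is $\infty$. Thus $A_V(z)=0$ for $z\le0$. For $j\notin V$, a subset of $V+j$ either omits $j$ or contains it, so

$$A_{V+j}(z)=\min\{A_V(z),\ a_j+A_V(z-\beta_j)\}. \tag{3}$$

Since $A_V$ is nondecreasing, $A_{V+j}=A_V$ when $\beta_j\le0$.

The function $A_N$ answers both recognition questions.

**Theorem 2:** *Let (1) have integer coefficients.*

(a) *It is valid iff $A_N(s)>a_0$.*

(b) *It is a facet iff it is valid and*

$$a_j+A_N(s-1-\beta_j)\le a_0\qquad\text{for every } j\in N-S. \tag{4}$$

The minimum in (4) ranges over all subsets of $N$, including those that contain $j$. This is why one table serves for every $j$. The theorem is proved in Section V.

## IV. The Algorithms

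Each algorithm keeps an array $A[0],\dots,A[s]$ holding $A_V(0),\dots,A_V(s)$ for a growing set $V$. Initially $V=\emptyset$, $A[0]=0$, and the other entries are $\infty$. By (3), the following step adds $j$ to $V$ in time $O(s)$.

> **Insert($j$):** If $\beta_j>0$, then for $z=s,s-1,\dots,1$ set
> $$A[z]:=\min\big\{A[z],\ a_j+A[\max(0,z-\beta_j)]\big\}.$$

The decreasing order ensures that the right side uses only old entries. Every finite entry is at most $a(N)$.

### IV.1. The Task P1

Insert the elements of $S$. Then, for each $j\in N-S$ in the order $\pi$:

1. Find the largest $z\in\{0,\dots,s-1\}$ with $a_j+A[z]\le a_0$.
2. Set $\beta_j=s-1-z$ and insert $j$.

This takes time $O(ns)$. We show by induction that the coefficients on $V$ are those of sequential lifting, and that every feasible subset of $V$ has value at most $s-1$. Both statements hold for $V=S$. If they hold for $V$, then $z_j$ in (2) is an integer between $0$ and $s-1$, so step 1 finds it. Moreover, a feasible subset of $V+j$ containing $j$ has value at most $z_j+\beta_j=s-1$. This completes the induction.

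The output is therefore valid. It is a facet by Theorem 2(b), because for each $j$ and the corresponding $V$,

$$a_j+A_N(s-1-\beta_j)\le a_j+A_V(z_j)\le a_0 .$$

### IV.2. The Tasks P2 and P3

Insert all elements of $N$, in any order, with their given coefficients.

1. If $A[s]\le a_0$, the lifting is not valid, and hence not a facet.
2. Otherwise it is valid. It is a facet iff every $j\in N-S$ satisfies $\beta_j\ge0$ and $a_j+A[s-1-\beta_j]\le a_0$.

This is the test of Theorem 2. Indeed, in step 2 a negative $\beta_j$ violates (4), since then $A_N(s-1-\beta_j)\ge A_N(s)>a_0$. Validity applied to $\{j\}$ gives $\beta_j\le s-1$, so the remaining lookups lie within the array. The insertions take time $O(ns)$ and the tests take time $O(n)$. Theorem 1 thus follows from Theorem 2.

## V. Proof of Theorem 2

(a) Values are integers, so (1) is invalid iff some feasible set has value at least $s$. This says that $A_N(s)\le a_0$.

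(b) Let (1) be valid. Call a set *tight* if it is feasible and has value $s-1$, and let $L$ be the linear span of the incidence vectors of the tight sets. These vectors are the vertices of the face defined by (1). Since $s-1\ne0$, affine and linear independence coincide on that face. Hence (1) is a facet iff $L=\mathbb R^n$.

If $L=\mathbb R^n$, then every $j$ lies in some tight set $T$. The set $T-j$ has value $s-1-\beta_j$ and weight at most $a_0-a_j$, which gives (4).

Conversely, assume (4). We show that $L$ contains every unit vector. The sets $S-i$, $i\in S$, are tight, and their incidence vectors add up to $(s-1)\chi(S)$. So $L$ contains $\chi(S)$, and therefore contains $e_i=\chi(S)-\chi(S-i)$ for every $i\in S$.

Now fix $j\in N-S$, and let $U$ be a lightest set of value at least $s-1-\beta_j$. By (4),

$$a(U)+a_j\le a_0. \tag{5}$$

Validity, applied to $U$ and to $\{j\}$, gives $0\le\beta_j\le s-1$. List the elements of $S$, putting those that belong to $U$ first. Let $R$ consist of the first $s-1-\beta_j$ elements of the list, and $Q$ of the next $\beta_j$. Together they form a proper subset of $S$, so

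$$a(R)+a(Q)\le a_0. \tag{6}$$

*Case 1: $a(R)+a_j\le a_0$.* Then $R+j$ is tight. As $R\subseteq S$, we get $e_j=\chi(R+j)-\chi(R)\in L$.

*Case 2: $a(R)+a_j>a_0$.* Comparison with (5) and (6) gives

$$a(U)<a(R)\qquad\text{and}\qquad a(Q)<a_j .$$

By the first inequality, $R$ has an element outside $U$. Hence $Q$, which comes later in the list, is disjoint from $U$. By the second, $j\notin U$, since otherwise replacing $j$ by $Q$ would make $U$ lighter without changing its value.

Consequently $U+j$ and $U\cup Q$ both have value $\beta(U)+\beta_j\ge s-1$. Both are feasible, by (5) and $a(Q)<a_j$, so by validity both are tight. As $Q\subseteq S$,

$$e_j=\chi(U+j)-\chi(U\cup Q)+\chi(Q)\in L .$$

Thus $L=\mathbb R^n$. This proves Theorem 2, and with it Theorem 1. ∎

## VI. Summary

For a given minimal cover, $n$ insertions into a table of $s+1$ numbers suffice to compute a sequentially lifted facet. They also suffice to decide whether an integer lifting is valid and whether it is a facet. We end with two remarks, neither of which is needed for Theorem 1.

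**Remark 1.** The recognition algorithm of [Z1] also returns a sequence that produces the given integer facet. The exchange of Section V supplies one as well. Let $F$ be the set of $j\in N-S$ for which $R+j$ is tight for some $R\subseteq S$. Equivalently, $a_j+A_S(s-1-\beta_j)\le a_0$, so $F$ can be found in time $O(ns)$. Then any sequence that lists $F$ first produces the facet.

To see this, take $j\in N-(S\cup F)$. Case 2 applies to $j$, so $U+j$ is tight. Suppose that $U$ contains some $i\notin S\cup F$. Then $|U\cap S|<s-1-\beta_i$, since otherwise a subset of $U$ would show $i\in F$. Choose disjoint sets $R',Q'\subseteq S$ of sizes $s-1-\beta_i$ and $\beta_i$, with $R'\supseteq U\cap S$. As $R'+i$ is infeasible and $R'\cup Q'$ is feasible, $a(Q')<a_i$. Replacing $i$ by $Q'$ then contradicts the choice of $U$. Hence $U\subseteq S\cup F$.

So every $j\in N-S$ lies in a tight set whose other elements belong to $S$ or precede $j$. Inductively along the sequence, this gives $z_j\ge s-1-\beta_j$ in (2), and validity gives equality. In particular we recover the result of [BZ] that every integer lifted facet is sequentially lifted.

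**Remark 2.** Integrality cannot be dropped from Theorem 2(b). For $3x_1+3x_2+2x_3+2x_4\le4$ and $S=\{1,2\}$, the lifting $x_1+x_2+\frac12x_3+\frac12x_4\le1$ is valid and satisfies (4). It is not a facet, being the average of the valid inequalities $x_1+x_2+x_3\le1$ and $x_1+x_2+x_4\le1$.
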